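\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sym}{\mathcal{S}}

\begin{document}
\title{Simulating Events of Unknown Probabilities without Reverse Time Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a probability $s$ is accessible only through $[0,1]$-valued random variables whose expectations increase and decrease to $s$. \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts simulate an event of probability $s$ when these variables are ordered and form reverse time super- and submartingales. We remove both requirements. Given independent copies of the variables, their formula for the number of iterations is retained up to an arbitrarily small error. We then consider statistics of an iid sample of unrestricted law, with $s$ bounded away from $0$ and $1$. A level that uses $d$ observations and has accuracy $\varepsilon\geq e^{-d}$ can be served by $O(d^2\log(1/\varepsilon))$ observations, on any sample space. Consequently, bounded estimators with bias $O(n^{-\alpha})$ yield an exact Bernoulli factory with tail $m^{-\alpha/2+o(1)}$, and exponentially small bias yields exponential tails. No algorithm can lower the exponent $2$.
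\end{abstract}

\section{Introduction}\label{sec_intro}

An event of probability $s$ can often be simulated exactly although $s$ cannot be computed. The standard example is the Bernoulli factory, where $s=f(p)$ and the input is a stream of $p$-coins (\cite{KO}, \cite{NP}). A general method is given by the main theorem of \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts \cite{LKPR}. It starts from random variables $0\leq L_n\leq U_n\leq1$ with expectations $l_n\nearrow s$ and $u_n\searrow s$. If $L_n$ is a reverse time supermartingale and $U_n$ a reverse time submartingale, it returns an $s$-coin after $N$ iterations, where $\PP(N>n)=u_n-l_n$. The martingale condition is the hard one to meet. For coins it is the consistency requirement on polynomial envelopes, and the envelopes of \cite{NP}, \cite{HNP} and \cite{FH} are designed around it. Later work gives existence criteria for several coins \cite{PS} and factories whose sample size is drawn in advance \cite{KKLS}. The closest result to ours is due to Taylor \cite{Taylor}. For a die with a fixed finite number of faces, a continuous $f$ with values in $(0,1)$ has a factory with uniform tail $O(m^{-\tau})$ if and only if polynomials of degree $n$ approximate it within $O(n^{-2\tau})$. The constants there depend on the number of faces, so the result does not reach infinite sample spaces.

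In Section~\ref{sec_theory} we dispense with the martingale condition and with the ordering $L_n\leq U_n$. Theorem~\ref{thm_general} needs only independent copies of the estimators. It matches $u_n-l_n$ up to a prescribed error, which can be arbitrarily small but not zero. Its weakness is the number of copies it draws. Our main result, Theorem~\ref{thm_main}, overcomes this for statistics of an iid sample of unrestricted law. After a slight shrinkage, averaging over subsamples of a quadratically larger sample \emph{creates} the ordering and the martingale property. The proof rests on a comparison of sampling with and without replacement, in which the sup norm of the statistic enters only through its logarithm.

In Section~\ref{sec_factory} we obtain Bernoulli factories for functionals of a distribution on an arbitrary measurable space. Bounded estimators with bias $O(n^{-\alpha})$ give the tail exponent $\alpha/2$, up to a logarithm, and hence a finite expected sample size when $\alpha>2$. No smoothness, coupling or variance condition is imposed. For comparison, the bounds for independent replication give the exponent $\alpha/(2\alpha+1)$, and the dimension-free bounds of \cite{DF} and \cite{PR} give $\alpha/(\alpha+2)$. Both stay below $1$. In Section~\ref{sec_lower} we show, for each integer $\alpha$, that no algorithm can guarantee an exponent above $(\alpha+1)/2$. Thus the quadratic overhead is optimal. We do not close the additive gap of $1/2$, and for a fixed finite die the rates of \cite{HNP} and \cite{Taylor} remain sharper than ours.

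\section{Simulation of Events without the Martingale Condition}\label{sec_theory}

Auxiliary uniform random variables are available free of charge. In particular, one draw of a $[0,1]$-valued variable with mean $p$ provides one $p$-coin (Lemma~2.1 of \cite{LKPR}). Put $L_0=0$ and $U_0=1$, let $\mathcal F_n=\sigma\{L_n,U_n\}$, and let $\mathcal F_{n,\infty}=\sigma\{\mathcal F_n,\mathcal F_{n+1},\dots\}$. The hypotheses of \cite{LKPR} are
\begin{gather}
L_n,U_n\in[0,1],\label{bounded}\\
\E L_n=l_n\nearrow s,\qquad \E U_n=u_n\searrow s,\label{means}\\
L_n\leq U_n,\label{ordered}\\
\begin{aligned}
\E(L_{n-1}\,|\,\mathcal F_{n,\infty})&=\E(L_{n-1}\,|\,\mathcal F_n)\leq L_n,\\
\E(U_{n-1}\,|\,\mathcal F_{n,\infty})&=\E(U_{n-1}\,|\,\mathcal F_n)\geq U_n.
\end{aligned}\label{martingale}
\end{gather}
Under (\ref{bounded})--(\ref{martingale}), Theorem~2.5 of \cite{LKPR} produces an $s$-coin with $\PP(N>n)=u_n-l_n$. It uses one realization of the sequence, together with the conditional expectations in (\ref{martingale}). We keep only (\ref{bounded}) and (\ref{means}), and suppose that the estimators can be drawn repeatedly.

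Fix tolerances $\eta_0=1$ and $0<\eta_n\leq\eta_{n-1}/2$, and write $\theta_n=1-\eta_n$. Define $\Gamma_0=1$ and
\begin{equation}\label{weights}
\begin{aligned}
A_n&=\theta_nL_n-\theta_{n-1}L_{n-1},\\
B_n&=\theta_n(1-U_n)-\theta_{n-1}(1-U_{n-1}),\\
\Gamma_n&=\eta_n+\theta_n(U_n-L_n).
\end{aligned}
\end{equation}
Denote their expectations by $a_n,b_n,\gamma_n$. These are nonnegative by (\ref{means}), and
\begin{equation}\label{telescope}
A_n+B_n+\Gamma_n=\Gamma_{n-1},\qquad \sum_{n\geq1}a_n=s,\qquad \gamma_n\to0.
\end{equation}
It is therefore enough to arrange that iteration $n$ outputs $1$, outputs $0$ and continues with unconditional probabilities $a_n$, $b_n$ and $\gamma_n$.

We begin by subtracting coins. We use Theorem~1 of Huber \cite{Huber}: for known $C>1$ and $\epsilon\in(0,1)$, and unknown $r\in[0,(1-\epsilon)/C]$, a $Cr$-coin can be made from at most $9.5C/\epsilon$ tosses of an $r$-coin on average. The reduction of subtraction to a linear factory goes back to \cite{NP}. The form below needs no lower bound on the difference.

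\begin{lemma}\label{lemma_subtract}
Let $0\leq\theta'<\theta\leq1$ be known, and let $p\leq q$ be unknown. From $p$-coins and $q$-coins one can obtain a $(\theta q-\theta'p)/2$-coin with at most $39/(\theta-\theta')$ tosses on average.
\end{lemma}
\begin{proof}
Toss a $\theta$-coin and a $(p+q)/2$-coin, the latter by choosing one of the two input coins at random. Unless both show heads, output $0$. This settles the case $p=q=0$. Otherwise put $r=p/(p+q)\leq1/2$ and $C=1+\theta'/\theta$. If both coins show heads, output the complement of a $Cr$-coin. The probability of heads is
$$\theta\,\frac{p+q}{2}\,(1-Cr)=\frac{\theta q-\theta'p}{2}.$$
We have $Cr\leq1-\epsilon$ with $\epsilon=(\theta-\theta')/(2\theta)$. Hence the $Cr$-coin costs at most $38/(\theta-\theta')$ $r$-coins on average (a single one if $\theta'=0$). To get an $r$-coin, toss randomly chosen input coins until heads appears, and report whether the last was the $p$-coin. This takes $2/(p+q)$ tosses on average. The $Cr$-coin is needed with probability at most $(p+q)/2$, so Wald's identity bounds the expected total by $1+38/(\theta-\theta')$.
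\end{proof}

Apply the lemma to the pairs $l_{n-1}\leq l_n$ and $1-u_{n-1}\leq1-u_n$, and thin by a fair coin. This gives an $a_n/4$-coin and a $b_n/4$-coin. With $\theta=1$, $\theta'=\theta_n$, $q=1/2$ and $p=(l_n+1-u_n)/2$, the lemma gives a $\gamma_n/4$-coin. Each of the three costs at most $39/\eta_n$ draws on average. We let them compete in the Bernoulli race of \cite{DHKN}.

\begin{alg}\label{alg_race}~\\
1. set $n=1$;\\
2. choose one of the $a_n/4$-, $b_n/4$- and $\gamma_n/4$-coins uniformly and toss it;\\
3. if it shows tails, GOTO 2;\\
4. if it is the third coin, set $n:=n+1$ and GOTO 2;\\
5. output $1$ if it is the first coin and $0$ if it is the second.
\end{alg}

\begin{thm}\label{thm_general}
Suppose that (\ref{bounded}) and (\ref{means}) hold and that independent copies of each $L_n$ and $U_n$ can be drawn. Then Algorithm~\ref{alg_race} returns an $s$-coin, and its number $N$ of iterations satisfies
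\begin{equation}\label{tail}
\PP(N>n)=\eta_n+(1-\eta_n)(u_n-l_n).
\end{equation}
Iteration $n$ draws only estimators with indices $n-1$ and $n$. The unconditional expected number of these draws is at most $468/\eta_n$.
\end{thm}
\begin{proof}
By (\ref{telescope}), step 2 gives heads with probability $\gamma_{n-1}/12>0$. The three coins therefore win with probabilities $a_n/\gamma_{n-1}$, $b_n/\gamma_{n-1}$ and $\gamma_n/\gamma_{n-1}$. By induction $\PP(N>n)=\gamma_n$, which is (\ref{tail}) and tends to zero. The output is $1$ with probability $\sum_na_n=s$. Iteration $n$ is reached with probability $\gamma_{n-1}$, and then step 2 is executed $12/\gamma_{n-1}$ times on average. Wald's identity gives the bound $12\cdot39/\eta_n$.
\end{proof}

\begin{remark}
No algorithm can achieve $\eta_n=0$ in this generality, where $N$ is the largest index drawn. Take $L_1$ and $U_1$ to be independent fair coins. Such an algorithm would almost surely never go beyond index $1$. Going beyond it is decided by finitely many tosses, so the same is true for independent coins with $l_1=1/3$ and $u_1=2/3$. The output could then not depend on the value of $s\in[1/3,2/3]$.
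\end{remark}

Once iteration $n$ is reached, our bound on its cost can be of order $\eta_n^{-2}$ draws. We now reduce the amount of input when the estimators are computed from data. Let $X_1,X_2,\dots$ be iid with unknown law $P$ on a measurable space $\mathcal X$. From now on $P$ ranges over a family $\mathcal P$ that \emph{contains all finitely supported laws}. For a function $h$ on $\mathcal X^d$ and $m\geq d$, let
$$\Sym_mh(x_1,\dots,x_m)=\frac{(m-d)!}{m!}\sum_{i_1,\dots,i_d\ \mathrm{distinct}}h(x_{i_1},\dots,x_{i_d})$$
be its $U$-statistic. Write $P_x$ for the empirical law of $x\in\mathcal X^m$. The next lemma turns bounds on expectations into bounds that hold for every sample.

\begin{lemma}\label{lemma_urn}
Let $q(P)=\E_Ph(X_1,\dots,X_d)$ and $\Lambda,K>0$. Suppose that $|q(P)|\leq\Lambda$ for all finitely supported $P$, and that $|h|\leq\Lambda e^K$. For $m\geq d$ put $\rho=d(d+K)K/m$. Then for every $x\in\mathcal X^m$:
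\begin{enumerate}
\item[(i)] $|\Sym_mh(x)|\leq\Lambda e^{2\sqrt\rho}$;
\item[(ii)] if $K\geq1$ and $\rho\leq1/4$, then $|\Sym_mh(x)-q(P_x)|\leq15\rho\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mathbf i\in\{1,\dots,m\}^d$ and $0\leq r<d$, let $n_r(\mathbf i)$ be the number of $t\leq r$ with $i_t=i_{r+1}$. Consider the rational function
$$R(v)=\sum_{\mathbf i}h(x_{i_1},\dots,x_{i_d})\prod_{r=0}^{d-1}\frac{1+v\,n_r(\mathbf i)}{m+rv}.$$
We have $R(0)=q(P_x)$. At $v=-1$ the product vanishes whenever an index is repeated, so $R(-1)=\Sym_mh(x)$. For $v>0$ the product is the law of $d$ draws from a P\'olya urn with initial weights $1/v$. Such draws are conditionally iid given a Dirichlet$(1/v,\dots,1/v)$ vector. Thus $R(v)$ is an average of values of $q$ at laws supported on $\{x_1,\dots,x_m\}$, and
\begin{equation}\label{real}
|R(v)|\leq\Lambda\qquad\text{for }v\geq0.
\end{equation}

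For complex $v$, the sum of $|1+v\,n_r(\mathbf i)|$ over $i_{r+1}$ is at most $m+r|v|$. Summing over $i_d,\dots,i_1$ in turn gives
$$|R(v)|\leq\Lambda e^K\prod_{r=0}^{d-1}\frac{m+r|v|}{|m+rv|}.$$
Put $Y=K/\sqrt\rho$ and let $v=z^2$, where $y=\operatorname{Im}z\in[0,Y]$. Then
$$\frac{ry^2}{m}\leq\xi_r:=\frac{rK}{d(d+K)},\qquad 1-\xi_r\geq\frac{d}{d+K}.$$
Since $|m+rz^2|^2=(m+r|z|^2)^2-4mry^2$ and $|z|\geq y$, we obtain
$$\frac{m+r|z|^2}{|m+rz^2|}\leq\frac{m+ry^2}{m-ry^2}\leq\exp\Big(\frac{2\xi_r}{1-\xi_r}\Big)\leq\exp\Big(\frac{2rK}{d^2}\Big).$$
The product of these bounds over $r<d$ is at most $e^K$. Hence $R(z^2)$ is holomorphic and bounded by $\Lambda e^{2K}$ on the strip $0\leq\operatorname{Im}z\leq Y$. By (\ref{real}) it is bounded by $\Lambda$ on the real axis. Hadamard's three lines theorem yields
\begin{equation}\label{strip}
|R(z^2)|\leq\Lambda e^{2Ky/Y}=\Lambda e^{2y\sqrt\rho},\qquad 0\leq y\leq Y.
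\end{equation}

If $Y\geq1$, take $z=\sqrt{-1}$ to get (i). If $Y<1$, then $\sqrt\rho>K$, and (i) follows from the bound on $h$.

For (ii), note that $1/(2\sqrt\rho)\leq Y$. Every $v$ with $|v|\leq1/(4\rho)$ has a square root with imaginary part in $[0,1/(2\sqrt\rho)]$. So (\ref{strip}) gives $|R(v)-R(0)|\leq(e+1)\Lambda$ on this disc, which contains $-1$. By the Schwarz lemma,
$$|R(-1)-R(0)|\leq4(e+1)\rho\Lambda\leq15\rho\Lambda.$$
\end{proof}

\begin{remark}
The classical bound for the difference in (ii) is $d(d-1)\Lambda e^K/m$, see \cite{DF}. The same dependence on $e^K$ occurs in the effective P\'olya theorem of Powers and Reznick \cite{PR}. Lemma~3.1 of \cite{Taylor} replaces $e^K$ by a constant depending on $|\mathcal X|<\infty$. In our application $e^K$ is of order $1/\eta_n$ and $\mathcal X$ is arbitrary. The passage from P\'olya's urn to sampling without replacement is classical, and related signed mixture representations are studied in \cite{Janson}. Extrapolating an expectation in a parameter is a form of the polynomial method, as in \cite{Zhandry}. Raising the degree to obtain positive coefficients was used for factories in \cite{MP}.
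\end{remark}

Let $L_n$ and $U_n$ be measurable functions of $X_1,\dots,X_{d_n}$, where $d_n$ is nondecreasing. Their expectations, and $s$, now depend on $P$. Given sample sizes $m_n\geq d_n$, we replace the unknown numbers $a_n,b_n,\gamma_n$ by $U$-statistics. The result is Algorithm~4 of \cite{LKPR}, written in terms of increments and applied to the averaged estimators.

\begin{alg}\label{alg_sym}~\\
1. set $n=1$;\\
2. extend the sample to $X_1,\dots,X_{m_n}$;\\
3. compute $A_n^*=\Sym_{m_n}A_n$, $B_n^*=\Sym_{m_n}B_n$ and $\Gamma_n^*=\Sym_{m_n}\Gamma_n$;\\
4. select one of these three with probability proportional to its value;\\
5. if $\Gamma_n^*$ is selected, set $n:=n+1$ and GOTO 2;\\
6. output $1$ if $A_n^*$ is selected and $0$ if $B_n^*$ is selected.
\end{alg}

\begin{thm}\label{thm_main}
Suppose that $|L_n|,|1-U_n|\leq V$ for some $V\geq1$, as is the case under (\ref{bounded}). Suppose that for some $\delta>0$ and every $P\in\mathcal P$, condition (\ref{means}) holds with $\delta\leq l_1$ and $u_1\leq1-\delta$. Put
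$$\varepsilon_n=\sup_{P\in\mathcal P}(u_n-l_n),\qquad \kappa_n=\frac1\delta\Big(1+\frac{\varepsilon_{n-1}}{\eta_n}\Big),\qquad K_n=\log\frac{3V}{\eta_n},$$
and let $m_n$ be nondecreasing integers with
\begin{equation}\label{sizes}
m_n\geq15\,\kappa_n\,d_n(d_n+K_n)K_n.
\end{equation}
Then for every $P\in\mathcal P$, Algorithm~\ref{alg_sym} returns an $s$-coin and satisfies (\ref{tail}). It uses $m_N$ observations in total. If every $U_n-L_n$ is a constant, then $N$ is independent of the observations.
\end{thm}
\begin{proof}
We first show that the weights in step 3 are nonnegative. Put $\Delta=\theta_n-\theta_{n-1}\geq\eta_n$. For every $P\in\mathcal P$,
$$a_n=\Delta l_n+\theta_{n-1}(l_n-l_{n-1})\in[\delta\Delta,\ \Delta+\varepsilon_{n-1}].$$
The same bounds hold for $b_n$, and $\gamma_n\in[\eta_n,\eta_n+\varepsilon_{n-1}]$. Thus each $h\in\{A_n,B_n,\Gamma_n\}$ has all its expectations in an interval $[\lambda,\Lambda]$ with $\Lambda/\lambda\leq\kappa_n$ and $\Lambda\geq\eta_n$. Also $|h|\leq3V\leq\Lambda e^{K_n}$ and $K_n\geq1$. By (\ref{sizes}), Lemma~\ref{lemma_urn}(ii) applies with $\rho\leq1/(15\kappa_n)$. It gives
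$$\Sym_{m_n}h\geq\lambda-\Lambda/\kappa_n\geq0.$$

The rest is the reverse conditioning argument of \cite{LKPR}. Let $\mathcal G_n$ consist of the events in $\sigma\{X_1,X_2,\dots\}$ that are invariant under permutations of the first $m_n$ observations. These $\sigma$-algebras decrease, and $A_n^*,B_n^*,\Gamma_n^*$ are the conditional expectations of $A_n,B_n,\Gamma_n$ given $\mathcal G_n$. With $\Gamma_0^*=1$, (\ref{telescope}) gives
$$\Sigma_n:=A_n^*+B_n^*+\Gamma_n^*=\E(\Gamma_{n-1}^*\,|\,\mathcal G_n).$$
Given all the observations, the algorithm passes iteration $n$ with probability $W_n=\prod_{i\leq n}\Gamma_i^*/\Sigma_i$, where $0/0=0$. We claim that
\begin{equation}\label{reach}
\E(W_{n-1}\,|\,\mathcal G_n)=\Sigma_n.
\end{equation}
For $n=1$ both sides equal $1$. If (\ref{reach}) holds for $n$, then $\E(W_n|\mathcal G_n)=\Gamma_n^*$, and conditioning on $\mathcal G_{n+1}$ gives (\ref{reach}) for $n+1$.

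By (\ref{reach}), iteration $n$ is almost surely not reached on $\{\Sigma_n=0\}$, so step 4 is well defined. Moreover
$$\PP(N>n)=\E\Gamma_n^*=\gamma_n,\qquad \PP(N=n,\ \text{output }1)=\E\Big(W_{n-1}\frac{A_n^*}{\Sigma_n}\Big)=a_n.$$
Together with (\ref{telescope}), this proves validity and (\ref{tail}). If every $U_n-L_n$ is constant, then so are $\Gamma_n$ and $W_n=\Gamma_n$, which proves the last assertion.
\end{proof}

\begin{remark}
The complete $U$-statistics need not be evaluated. Replace $15$ by $30$ in (\ref{sizes}), so that each weight $h^*$ is at least $\delta\eta_n/2$. Given the sample, one evaluation of $h$ on a random ordered subsample provides a $\frac12(1-h^*/(3V))$-coin. Doubling it by \cite{Huber} and taking the complement gives an $h^*/(3V)$-coin. Step 4 can then be carried out by a Bernoulli race. This takes $O(V^2/(\delta\eta_n)^2)$ evaluations on average and no further observations.
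\end{remark}

\section{Application to Bernoulli Factories on General Sample Spaces}\label{sec_factory}

Let $f:\mathcal P\to[\delta,1-\delta]$, where $\delta>0$. A factory for $f$ reads $X_1,\dots,X_M$ and returns an $f(P)$-coin, for every $P\in\mathcal P$. Here $M$ is an almost surely finite stopping time, which may use auxiliary randomness. Suppose that we have estimators $T_n=T_n(X_1,\dots,X_n)$ with
\begin{equation}\label{bias}
|T_n|\leq V,\qquad \sup_{P\in\mathcal P}|\E_PT_n-f(P)|\leq\beta_n,\qquad 0<\beta_n\searrow0.
\end{equation}
Every factory with $\sup_P\PP_P(M>n)\leq\beta_n$ supplies such estimators, namely
\begin{equation}\label{truncate}
T_n=\PP(M\leq n,\ \text{output }1\,|\,X_1,\dots,X_n).
\end{equation}
Theorem~\ref{thm_main} gives a converse.

\begin{prop}\label{prop_bias}
Under (\ref{bias}) there is a factory for $f$ in which $M$ is independent of the observations and
\begin{equation}\label{overhead}
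\PP\big(M>Cn^2\log(1/\beta_n)\big)\leq16\beta_n/\delta\qquad\text{whenever }\beta_n\geq e^{-n}.
\end{equation}
The constant $C$ depends only on $\delta$ and $V$. In particular, bias $O(n^{-\alpha})$ gives a factory with
$$\PP(M>m)=O\big((m^{-1}\log m)^{\alpha/2}\big),$$
and $\E M<\infty$ if $\alpha>2$.
\end{prop}
\begin{proof}
For $j\geq1$ put $t_j=\delta2^{-j-2}$, and let $d_j$ be the least $n$ with $\beta_n\leq t_j$. Define
$$L_j=T_{d_j}-3t_j,\qquad U_j=T_{d_j}+3t_j,\qquad \eta_j=2^{-j}.$$
Both $f-l_j$ and $u_j-f$ lie in $[2t_j,4t_j]$. Since $4t_{j+1}=2t_j$, condition (\ref{means}) holds with $s=f(P)$. Since $4t_1=\delta/2$, Theorem~\ref{thm_main} applies with $\delta/2$ and $V+2$ in place of $\delta$ and $V$.

The gap $U_j-L_j=6t_j$ is constant, so $N$ is independent of the observations. Using $\delta\leq1/2$ we find $\kappa_j\leq6/\delta$ and $\PP(N>j)\leq2^{1-j}$. Take
$$m_j=\lceil90\,\delta^{-1}d_j(d_j+K_j)K_j\rceil,\qquad K_j=\log\big(3(V+2)2^j\big).$$

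If $\beta_n>t_1$, then (\ref{overhead}) is trivial. Otherwise let $j$ be the largest index with $\beta_n\leq t_j$. Then $d_j\leq n$ and $\beta_n\leq2^{-j}<8\beta_n/\delta$. Hence $K_j=O(\log(1/\beta_n))=O(n)$, and $m_j\leq Cn^2\log(1/\beta_n)$. Finally,
$$\PP(M>m_j)\leq2^{1-j}\leq16\beta_n/\delta.$$
For the last assertion take $\beta_n$ to be a multiple of $n^{-\alpha}$, and $n$ a small multiple of $\sqrt{m/\log m}$.
\end{proof}

\begin{remark}
Debiasing by random truncation \cite{RG} relies on mean square bounds for coupled approximations. Proposition~\ref{prop_bias} uses only the bias, so any bias reduction that preserves boundedness can be applied first. For example, suppose that $T_n$ is bounded and that, uniformly in $P$,
$$\E_PT_n=f(P)+c_1(P)n^{-1}+c_2(P)n^{-2}+O(n^{-\alpha}),\qquad\alpha>2.$$
Then $(T_n-6T_{2n}+8T_{4n})/3$ has bias $O(n^{-\alpha})$. Hence $f$ has a factory with finite expected sample size.
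\end{remark}

\subsection{Bernoulli factory for exponentially small bias}

For a single coin, Nacu and Peres \cite{NP} characterize exponential tails by analyticity of $f$. The following criterion holds on any sample space. At exponential rates we can afford the factor in Lemma~\ref{lemma_urn}(i), and the overhead becomes linear.

\begin{prop}\label{prop_exp}
A function $f:\mathcal P\to[\delta,1-\delta]$ has a factory with $\sup_P\PP_P(M>m)$ exponentially small in $m$ if and only if (\ref{bias}) holds with $\beta_n$ exponentially small in $n$.
\end{prop}
\begin{proof}
Necessity follows from (\ref{truncate}). Conversely, let $\beta_n=Ce^{-cn}$ with $C\geq V$, and put $h_n=T_n-T_{n-1}$. Apply Lemma~\ref{lemma_urn}(i) to $h_n$ with
$$d=n,\qquad \Lambda=2Ce^{-c(n-1)},\qquad K=cn,\qquad m=Jn.$$
Then $\rho=c(1+c)n^2/J$. For a large fixed integer $J$ we have $2\sqrt\rho\leq cn/2$, and therefore
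$$|\Sym_{Jn}h_n|\leq w_n:=2Ce^{c}e^{-cn/2}.$$
Choose $n_0$ such that $w=\sum_{n>n_0}w_n$ satisfies $\beta_{n_0}+w\leq\delta/2$. By Lemma~\ref{lemma_urn}(ii), with $\Lambda=V$ and $K=1$, there is $m_0$ such that $\Sym_{m_0}T_{n_0}\in[w,1-w]$ for every sample.

We now mix as in Lemma~3.2 of \cite{Taylor}. With probability $1-2w$, toss a $(\Sym_{m_0}T_{n_0}-w)/(1-2w)$-coin. With probability $2w_n$, for $n>n_0$, toss a $\frac12(1+\Sym_{Jn}h_n/w_n)$-coin. Heads occurs with probability
$$\E_PT_{n_0}-w+\sum_{n>n_0}(w_n+\E_Ph_n)=f(P).$$
For $m\geq m_0$ we have $\PP(M>m)\leq2\sum_{n>m/J}w_n$, which decays exponentially.
\end{proof}

\section{Optimality of the quadratic overhead}\label{sec_lower}

Under the martingale condition, the first $n$ iterations need only $d_n$ observations. Theorem~\ref{thm_main} uses roughly $d_n^2$. We show that this loss cannot be avoided by any algorithm, adaptive or not.

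The construction needs two standard estimates, whose proofs we include. The first is a Kahane--Salem--Zygmund type bound (cf.\ \cite{Kahane}). Norms of vectors are Euclidean.

\begin{lemma}\label{lemma_tools}
(i) For $D\geq k\geq2$ there are signs $e_S=\pm1$, indexed by the $k$-subsets of $\{1,\dots,D\}$, such that $H(y)=\sum_Se_S\prod_{i\in S}y_i$ satisfies $|H(y)|\leq C_k\sqrt D\,\|y\|^k$ on $\mathbb R^D$.

(ii) For $n\geq2$, the probability that $n$ independent draws from a discrete law $\pi$ are distinct is at most $20/(n\|\pi\|)$.
\end{lemma}
\begin{proof}
(i) Take independent uniform signs and consider the multilinear form
$$\sum_{i_1<\dots<i_k}e_{\{i_1,\dots,i_k\}}y^1_{i_1}\cdots y^k_{i_k}.$$
At fixed unit vectors its modulus exceeds $t$ with probability at most $2e^{-t^2/2}$, by Hoeffding's inequality. The unit sphere has a $1/(2k)$-net with at most $(1+4k)^D$ points. The norm of the form is at most twice its largest modulus at $k$-tuples from the net. A union bound, with $t$ a large multiple of $\sqrt D$, gives the claim.

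(ii) Put $t=n\|\pi\|$, and assume $t\geq1$, since otherwise there is nothing to prove. The number $Z$ of coinciding pairs satisfies
$$\E Z\geq t^2/4,\qquad \operatorname{Var}Z\leq\E Z+n^3\sum_i\pi_i^3\leq\E Z+t^3.$$
Chebyshev's inequality gives $\PP(Z=0)\leq4/t^2+16/t\leq20/t$.
\end{proof}

We also use Bonami's inequality \cite{Bonami}: a polynomial $Q$ of degree $k$ in independent uniform signs satisfies $\|Q\|_{L^p}\leq(p-1)^{k/2}\|Q\|_{L^2}$ for $p\geq2$.

\begin{thm}\label{thm_lower}
Let $\alpha\geq1$ be an integer. There are a countable set $\mathcal X$, a function $f$ from all laws on $\mathcal X$ to $[1/4,3/4]$, and estimators $T_n\in[1/8,7/8]$ with
$$\sup_P|\E_PT_n-f(P)|=O\big(n^{-\alpha}(\log n)^{6\alpha+1}\big),$$
such that no factory for $f$ satisfies $\sup_P\PP_P(M>m)=O(m^{-\tau})$ with $\tau>(\alpha+1)/2$.
\end{thm}
\begin{proof}
Put $k=\alpha+1$. Let $\mathcal I_1,\mathcal I_2,\dots$ be disjoint sets of integers with $|\mathcal I_j|=D_j=k^24^j$. An observation is a pair $X=(I,\sigma)$, with a label $I\in\bigcup_j\mathcal I_j$ and a sign $\sigma=\pm1$. Let $H_j$ be the polynomial of Lemma~\ref{lemma_tools}(i), in variables indexed by $\mathcal I_j$.

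\emph{The function.} Fix $j$ and $P$. Put $\mu_i=\E_P(\sigma\I\{I=i\})$ for $i\in\mathcal I_j$. Let $I'=I$ if $I\in\mathcal I_j$, and let $I'$ be a fixed extra symbol otherwise. The law $\pi$ of $I'$ satisfies $\|\mu\|\leq\|\pi\|$. Let $w_j(P)$ be the probability that $k2^j$ independent copies of $I'$ are distinct, and define
$$q_j(P)=H_j(\mu)\,w_j(P).$$
Split the copies into $k$ groups of size $2^j$. Both parts of Lemma~\ref{lemma_tools} then give
$$|q_j(P)|\leq C_kk2^j\|\mu\|^k\Big(\frac{20}{2^j\|\pi\|}\Big)^k\leq C_k'2^{-\alpha j}.$$
Choose $c\in(0,1]$ with $cC_k'\sum_jj2^{-\alpha j}\leq1/4$, and set
$$f(P)=\frac12+c\sum_{j\geq1}j\,q_j(P).$$

\emph{The estimators.} Let $g_j=e_{\{I_1,\dots,I_k\}}\sigma_1\cdots\sigma_k$ if $I_1<\dots<I_k$ all lie in $\mathcal I_j$ and the next $k2^j$ values of $I'$ are distinct. Let $g_j=0$ otherwise. Then $|g_j|\leq1$ and $\E_Pg_j=q_j(P)$. The statistic
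$$Z_J=\frac12+c\sum_{j\leq J}jg_j$$
uses at most $2k2^J$ observations and satisfies $|Z_J-1/2|\leq J^2$. Its mean lies in $[1/4,3/4]$, within $O(J2^{-\alpha J})$ of $f(P)$.

Average $J^6$ independent copies of $Z_J$ and truncate the result to $[1/8,7/8]$. By Hoeffding's inequality, truncation changes the mean by at most $2J^2e^{-J^2/128}=O(2^{-\alpha J})$. Let $T_n$ be this estimator for the largest $J$ with $2kJ^62^J\leq n$, and let $T_n=1/2$ if there is no such $J\geq1$. Since $J=O(\log n)$ and $2^{-J}=O(n^{-1}\log^6n)$, the bias is as stated.

\emph{The lower bound.} Suppose that a factory has uniform tail $O(m^{-\tau})$ with $\tau>k/2$, and call its output $F$. Fix $j$ and draw $\omega$ uniformly from $\{-1,1\}^{\mathcal I_j}$. Run the factory on the law $P_\omega$ under which $I$ is uniform on $\mathcal I_j$ and $\sigma=\omega_I$. For this law $\mu=\omega/D_j$, and $q_i(P_\omega)=0$ for $i\neq j$. The number $w=w_j(P_\omega)$ does not depend on $\omega$, and $w\geq1-(k2^j)^2/(2D_j)=1/2$. Thus
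$$f(P_\omega)=\frac12+cjwD_j^{-k}H_j(\omega).$$
Since $\E H_j(\omega)=0$ and $\E H_j(\omega)^2=\binom{D_j}{k}\geq(D_j/k)^k$, exactness implies
\begin{equation}\label{correlation}
\E\big(FH_j(\omega)\big)\geq\frac{cj}{2k^k}.
\end{equation}

Partition $\{F=1\}$ into the events
$$E_0=\{F=1,\ M\leq1\},\qquad E_i=\{F=1,\ 2^{i-1}<M\leq2^i\},\quad i\geq1.$$
Then $\PP(E_i)\leq C2^{-i\tau}$, with $C$ independent of $j$. The event $E_i$ is determined by $X_1,\dots,X_{2^i}$ and the auxiliary randomness. Given these, the coordinates of $\omega$ at unseen labels are still independent and uniform. So the conditional expectation $Q_i$ of $H_j(\omega)$ is the sum of those terms of $H_j(\omega)$ whose labels have all been seen.

There are at most $2^{ik}$ such terms, and the labels are independent of $\omega$. Bonami's inequality, applied conditionally on the labels, gives $\|Q_i\|_{L^p}\leq(p2^i)^{k/2}$. Choose $p\geq2$ with $\tau(1-1/p)>k/2$. By H\"older's inequality,
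$$\E\big(FH_j(\omega)\big)=\sum_{i\geq0}\E\big(\I_{E_i}Q_i\big)\leq\sum_{i\geq0}\big(C2^{-i\tau}\big)^{1-1/p}(p2^i)^{k/2}.$$
The last sum is finite and does not depend on $j$. This contradicts (\ref{correlation}) for large $j$.
\end{proof}

Suppose now that some algorithm achieved (\ref{overhead}) with $n^\nu$ in place of $n^2$, where $\nu<2$, and with any fixed power of the logarithm. For the function of Theorem~\ref{thm_lower} it would attain every tail exponent below $\alpha/\nu$. This is impossible, because $\alpha/\nu>(\alpha+1)/2$ for large $\alpha$. Moreover, for this function the sequences $L_j,U_j$ in the proof of Proposition~\ref{prop_bias}, with $\delta=1/4$, satisfy (\ref{bounded}), (\ref{means}) and (\ref{ordered}). Hence the exponent $2$ in Theorem~\ref{thm_main} is optimal even when the martingale condition (\ref{martingale}) is the only hypothesis of \cite{LKPR} that is dropped.

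\end{document}
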